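# On the Limits of 0/1 and Low-Imbalance Circuits for Coloring and Half-Integral Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt, Crawford, Kafer, Lee, and Morrison showed that 0/1 circuits give short walks between the integral extreme-points of the fractional coloring polytope and of the forest polytope, although both have exponential circuit imbalance. They asked when 0/1 circuits, or circuits of low imbalance, also reach fractional extreme-points, and when they give short walks. We prove two lower bounds that limit such extensions. Both concern the usual circuit walks, whose steps have maximal length.

First, for a chain of $n\ge 6$ triangles and three colors, we construct an extreme-point of the fractional coloring polytope such that every circuit walk to it from a proper coloring uses a circuit of imbalance greater than $2^{(n-5)/4}$. This is optimal up to the constant in the exponent.

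Second, we show that it is undecidable whether all extreme-points of a given half-integral polytope, of arbitrary dimension, can reach each other along 0/1 circuits. When they can, the number of steps needed is not bounded by any computable function of the number of variables, even if the combinatorial diameter is at most two. For 0/1 polytopes, in contrast, the dimension is an upper bound.

**MSC codes:** 03D35, 05C15, 52B05, 52B20, 90C05

## 1 Introduction

The circuits of a polyhedron are a finite set of directions that includes its edge directions. Walks along circuits, introduced by Borgwardt, Finhold, and Hemmecke [3], relax edge walks and model circuit augmentation algorithms. When all circuits are available, short walks always exist. Dadush, Koh, Natura, and Végh [5] bounded their length in terms of the *circuit imbalance* of [4], and Natura [14] proved a strongly polynomial bound.

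Circuits of high imbalance rarely have a combinatorial meaning. Borgwardt, Crawford, Kafer, Lee, and Morrison [2] showed that such circuits occur in many simple formulations. They proposed to work with the *0/1 circuits*, whose entries lie in $\{0,\pm1\}$. These were already known to give very short walks in matching and traveling salesman polytopes [10]. By [2], they also join any two forests in at most nine steps, and any two proper colorings in a linear number of steps.

All of these walks join integral points. Section 5 of [2] asks what happens for fractional extreme-points, for circuits of bounded imbalance, and for general polyhedra. It gives two pieces of negative evidence. Deciding whether a polyhedron has a 0/1 circuit is NP-complete, and there are thin polygons in which 0/1 circuit walks are exponentially long in the encoding size.

We show that the obstacles are much stronger. Section 1.1 fixes terminology, and Section 1.2 describes the results.

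### 1.1 Preliminaries

Let $P=\{x: Ax=b,\ Bx\le d\}$ be a nonempty rational polytope. As in [2], a *0/1 vector* has entries in $\{0,\pm1\}$.

**Definition 1.** A **circuit** is a nonzero vector $g\in\ker(A)$ with coprime integer entries such that $Bg$ has inclusion-minimal support among the nonzero vectors of $\ker(A)$. Its **imbalance** $\kappa(g)$ is the largest absolute ratio of two nonzero entries of $g$.

Edge directions are circuits for every description of $P$. We use the following standard fact about a circuit $g$:

$$
\text{if } h\in\ker(A) \text{ and } \operatorname{supp}(Bh)\subseteq\operatorname{supp}(Bg), \text{ then } h \text{ is a multiple of } g. \tag{1}
$$

Otherwise, subtracting a suitable multiple of $h$ from $g$ would contradict minimality.

**Definition 2.** A vector $g\neq0$ is **feasible** at $x\in P$ if $x+\epsilon g\in P$ for some $\epsilon>0$. The **step** along $g$ uses the largest such $\epsilon$. A **circuit walk** is a sequence of steps along circuits. A **coordinate walk** is a sequence of steps along the vectors $\pm e_i$.

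**Definition 3.** Following [2], $P$ satisfies **0/1 circuit reachability** if there is a walk along 0/1 circuits from every extreme-point to every other one. In that case, its **0/1 circuit diameter** is the least number of steps that suffices for all ordered pairs.

A polytope is *half-integral* if its extreme-points have entries in $\{0,\frac12,1\}$.

We write $F_P(x)$ for the smallest face of $P$ containing $x$. A point $y\in P$ lies in $F_P(x)$ if and only if $x+\epsilon(x-y)\in P$ for some $\epsilon>0$. Equivalently, $y$ has positive weight in some representation of $x$ as a convex combination of points of $P$.

### 1.2 Contributions

We consider two questions that arise from Section 5 of [2].

**Question 1.1.** Do circuits of low imbalance suffice to reach all extreme-points of the fractional coloring polytope from the proper colorings?

Lemma 3.9 of [2] shows, with four colors, that circuits of exponential imbalance exist. Theorem 2.1 shows that with three colors they cannot be avoided, however many steps are allowed. The target in our example is even adjacent to a proper coloring.

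The obstruction is an exponentially large prime in a denominator. Low imbalance bounds only the ratios of the entries of a circuit, so the main work is to show that, in our graphs, it also bounds their prime factors.

**Question 1.2.** Which polytopes satisfy 0/1 circuit reachability, and how large can their 0/1 circuit diameter be?

Every edge direction of a 0/1 polytope is a 0/1 circuit. By Naddef's theorem [13], its 0/1 circuit diameter is therefore at most its dimension. Half-integral polytopes also have linear combinatorial diameter [6]. Nevertheless, Theorem 3.1 shows that 0/1 circuit reachability is undecidable for them, and that their 0/1 circuit diameter has no computable bound.

The proof simulates a counter machine. Storing a machine's memory in the coordinates of a piecewise affine system is a classical technique [1, 11], and maximal moves along fixed directions have been studied as planar billiards [8]. We also use a variant of the Cayley embedding [9] and an argument of Post [15]. The new parts are a simulation that controls every feasible 0/1 direction in a convex polytope, and a lift that makes all extreme-points half-integral and connects all but one of them.

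Sections 2 and 3 are independent and use separate notation. Section 4 lists some open questions.

## 2 The Coloring Problem

For a graph $G=(V,E)$ and $k$ colors, the fractional coloring polytope $P_k(G)$ is given by

$$
\sum_{j=1}^k x(v,j)=1,\qquad x(u,j)+x(v,j)\le 1\quad(uv\in E),\qquad x\ge0.
$$

Circuits refer to this formulation. Its integral points are the proper colorings. We write $x(v)$ for the $k$ entries at a vertex $v$.

Let $T_n$ be the chain of $n$ triangles $w_{i-1}u_iw_i$, $1\le i\le n$. It is outerplanar and has $2n+1$ vertices.

**Theorem 2.1.** *For every $n\ge6$, there is an extreme-point $x^*$ of $P_3(T_n)$, adjacent to a proper coloring, with the following properties.*

1. *Every circuit walk in $P_3(T_n)$ from a proper coloring to $x^*$ uses a circuit $g$ with $\kappa(g)>2^{(n-5)/4}$.*
2. *For every $k\ge3$, the point $x^*$, padded with zeros, is an extreme-point of $P_k(T_n)$. Every circuit walk to it from a proper coloring uses a circuit with an entry of absolute value greater than $2^{(n-5)/2}$.*

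By Cramer's rule and Hadamard's inequality, all circuits of $P_3(G)$ have imbalance $2^{O(|V|)}$. Thus only the constant in the exponent of part 1 can be improved.

### 2.1 Extreme-Points with Large Prime Denominators

We begin with a condition that any walk must meet to create a prime denominator.

**Lemma 2.2.** *Let $B$ and $d$ be integral, and let $p$ be a prime. Suppose a circuit walk leads from an integral point to a point with an entry whose reduced denominator is divisible by $p$. Then the walk uses a circuit $g$ such that $p$ divides a nonzero entry of $Bg$.*

*Proof.* A step from $x$ along $g$ has length $(d-Bx)(i)/(Bg)(i)$ for some row $i$ with $(Bg)(i)>0$. If $p$ divides neither $(Bg)(i)$ nor a denominator of $x$, then it divides no denominator of the next point. ∎

Next, we obtain extreme-points from the Stern–Brocot recursion (see [7]). Let $L$ and $R$ be the matrices acting on column vectors by

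$$
L(a,b)=(a,a+b),\qquad R(a,b)=(a+b,b).
$$

Both have determinant $1$, and $L^\top=R$. A *word* is a sequence of these matrices, evaluated as their product. Let $q(W)$ be the sum of the two entries of $W(1,0)$.

**Lemma 2.3.** *For every word $W$ of length $n\geq 1$, the polytope $P_3(T_n)$ has an extreme-point that is adjacent to a proper coloring and has an entry $1/q(W)$.*

*Proof.* Let $(a_0,b_0)=(1,0)$, and let $(a_i,b_i)$ be its successive images under the factors of $W$. The sums $a_i+b_i$ are nondecreasing and end at $q=q(W)$.

We define a point $x^\theta$ such that $x^\theta(w_i)$ is a permutation of $(\theta a_i,\theta b_i,1-\theta(a_i+b_i))$. Start with $x^\theta(w_0)=(\theta,0,1-\theta)$. At stage $i$, let $a$ be the entry of $(a_{i-1},b_{i-1})$ that the next factor keeps, and let $b$ be the other entry. Order the colors so that the first line below holds, and define the other two lines in that order:

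$$
\begin{array}{rcllll}
x^\theta(w_{i-1})&=&(\,\theta a,&\theta b,&1-\theta(a+b)&),\\
x^\theta(u_i)&=&(\,1-\theta a,&\theta a,&0&),\\
x^\theta(w_i)&=&(\,\theta a,&1-\theta(2a+b),&\theta(a+b)&).
\end{array}
$$

Let $0\le\theta\le1/q$. Since $2a+b\le q$, all entries are nonnegative. The second and third columns have sums at most $1$. The pairwise sums in the first column are $1$, $1$, and $2\theta a\le1$. Thus $x^\theta$ is feasible. For any other $\theta$, an entry at $w_0$ or $w_n$ is negative.

The following constraints are tight for all $\theta$:

- the nonnegativity constraint for the zero entry at $w_0$;
- in each triangle, the two first-column edge constraints at $u_i$;
- in each triangle, the third-column nonnegativity constraint at $u_i$ and the third-column constraint of $w_{i-1}w_i$.

Together with the equality constraints, they determine all entries from $x(w_0,1)=\theta$, one triangle at a time. Hence $\{x^\theta:0\le\theta\le1/q\}$ is an edge. Its endpoint $x^0$ is integral, and $x^{1/q}(w_0,1)=1/q$. ∎

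For example, $q(L^2)=3$. The entries of $Bg$ have absolute value at most $2$ for a 0/1 circuit $g$. So already $P_3(T_2)$ has an extreme-point that 0/1 circuits cannot reach from any proper coloring.

**Lemma 2.4.** *Let $\ell=\lfloor n/2\rfloor$. Every prime $p\le2^\ell-2$ divides $q(W)$ for some word $W$ of length $n$.*

*Proof.* Apply the $2^\ell$ words of length $\ell$ to $\mathbf 1=(1,1)$. The images are nonzero modulo $p$, and $\mathbb F_p^2$ has only $p+1<2^\ell$ lines through the origin. So two distinct words give parallel vectors modulo $p$.

After cancelling their common prefix, these words have the forms $LX$ and $RY$, where $X$ and $Y$ have length at most $\ell-1$. Write $X\mathbf 1=(a,b)$ and $Y\mathbf 1=(a',b')$. Then $p$ divides

$$
\det(RY\mathbf 1,\,LX\mathbf 1)=(a'+b')(a+b)-ab'=a'(a+b)+b'b=\mathbf 1^\top Y^\top RX\mathbf 1.
$$

Since $LR^j(1,0)=\mathbf 1$ for all $j\ge0$, this number equals $q(Y^\top RXLR^j)$. Choose $j$ so that the word has length $n$. ∎

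### 2.2 Unavoidable Exponential Imbalance

The next lemma applies to all circuits of $P_3(T_n)$.

**Lemma 2.5.** *If $g$ is a circuit of $P_3(T_n)$, then every prime dividing a nonzero entry of $Bg$ is at most $2\kappa(g)^2$.*

*Proof.* Let $\mu$ and $M$ be the smallest and largest absolute values of the nonzero entries of $g$. Write $g_i=g(w_i)$. This triple has sum zero. Let $S_i$ be the set of absolute values of its nonzero entries, and let $c_i$ be the greatest common divisor of its entries.

Call a color $j$ *tied* at $u_i$ if
$$g(u_i,j)\in\{0,\,-g(w_{i-1},j),\,-g(w_i,j)\}.$$
Equivalently, some row of $B$ involving $(u_i,j)$ vanishes on $g$.

Suppose two colors at some $u_i$ are not tied. By (1), $g$ is, up to sign, the vector with entries $1$ and $-1$ in those positions and zeros elsewhere. Then $Bg$ is a 0/1 vector and we are done. We may therefore assume that at least two colors are tied at every $u_i$. In particular, the entries of $g(u_i)$ are integer combinations of those of $g_{i-1}$ and $g_i$.

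**Claim 1.** *Let $h_0,\dots,h_n$ be triples of sum zero. Suppose that, for each $i\geq 1$, some odd function $f_i:\mathbb R\to\mathbb R$, applied entrywise, maps $g_{i-1}$ to $h_{i-1}$ and $g_i$ to $h_i$. Then $(h_0,\dots,h_n)$ is a multiple of $(g_0,\dots,g_n)$.*

Set $h(w_i)=h_i$, and set $h(u_i,j)=f_i(g(u_i,j))$ for every tied color $j$. If one color is not tied, choose its entry so that $h(u_i)$ has sum zero.

If all three colors are tied, there are two possibilities. Either $g(u_i)$ has a zero entry and two opposite entries, or two colors are tied through the same neighbor. In the latter case, $g(u_i)$ is the negative of that neighbor's triple. In both cases $h(u_i)$ has sum zero.

Thus $h\in\ker(A)$. Each row of $B$ involves only one triangle. Since the $f_i$ are odd, every row vanishing on $g$ vanishes on $h$. The claim follows from (1).

**Claim 2.** *The indices with $g_i\ne0$ form an interval, and $S_{i-1}\cap S_i\ne\emptyset$ for consecutive indices in this interval.*

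If $S_{i-1}\cap S_i=\emptyset$, then Claim 1 applies to $(g_0,\dots,g_{i-1},0,\dots,0)$. Hence either $g_0,\dots,g_{i-1}$ all vanish or $g_i,\dots,g_n$ all vanish. This gives both statements.

**Claim 3.** *If $g_i\ne0$, then $c_i\ge\mu$.*

Suppose $0<c_i<\mu$. Let $[l,r]$ be the maximal interval containing $i$ such that $|S_{j-1}\cap S_j|\ge2$ for $l<j\le r$. Any two entries of a triple of sum zero determine its greatest common divisor. Therefore $c_j=c_i$ throughout $[l,r]$.

A nonzero triple of sum zero with $|S_j|\le2$ is a multiple of a permutation of $(1,-1,0)$ or $(1,1,-2)$. It has an entry $\pm c_j$, which would give $c_j\ge\mu$. Thus $|S_j|=3$ throughout $[l,r]$.

Choose a triple $h_l$ of sum zero that is not a multiple of $g_l$. We construct $h_j$ successively for $l<j\le r$. Since $|S_{j-1}|=3$, there is an odd function $f_j$ mapping $g_{j-1}$ to $h_{j-1}$, and this prescribes it only on $\pm S_{j-1}$. We set $h_j=f_j(g_j)$, which can be made to have sum zero:

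- If $S_j=S_{j-1}$, then $g_j$ is a permutation of $\pm g_{j-1}$, and the sum is automatically zero.
- Otherwise, $S_j$ has exactly one new element. We choose its image to make the sum zero.

If $r<n$, then $|S_r\cap S_{r+1}|\le1$. Hence an odd function mapping $g_r$ to $h_r$ can be chosen to act on $S_{r+1}$ as multiplication by a scalar $\lambda$. Set $h_j=\lambda g_j$ for all $j>r$, and proceed in the same way for $j<l$. The resulting triples contradict Claim 1. This proves Claim 3.

Now consider a triangle $w_{i-1}u_iw_i$ on which $g$ is nonzero. The greatest common divisor of its nine entries is $\gamma_i=\gcd(c_{i-1},c_i)$. If both $c_{i-1}$ and $c_i$ are nonzero, Claim 2 gives them a positive common multiple of size at most $M$. By Claim 3,

$$
\gamma_i=\frac{c_{i-1}c_i}{\operatorname{lcm}(c_{i-1},c_i)}\ge\frac{\mu^2}{M}.
$$

If only one is nonzero, then $\gamma_i\ge\mu\ge\mu^2/M$ as well. Thus each entry of $Bg$ belonging to this triangle is $\gamma_i$ times an integer of absolute value at most $2M/\gamma_i\le2\kappa(g)^2$.

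Suppose a prime $p>2\kappa(g)^2$ divides such a nonzero entry. Then $p$ divides $\gamma_i$, and hence all entries of $g$ on the triangle. Up to sign, the entries at $w_{i-1}$ and $w_i$ are also entries of $Bg$ belonging to the neighboring triangles. By Claim 2, divisibility by $p$ therefore spreads to every triangle on which $g$ is nonzero. This contradicts the coprimality of the entries of $g$. ∎

*Proof of Theorem 2.1.* Let $\ell=\lfloor n/2\rfloor\ge3$. Bertrand's postulate gives a prime $p$ with $2^{\ell-1}<p<2^\ell-2$. In particular, $p/2>2^{(n-5)/2}$. Lemmas 2.3 and 2.4 give an extreme-point $x^*$, adjacent to a proper coloring, with a denominator divisible by $p$. It remains extreme for $k\ge3$ because $P_3(T_n)$ is a face of $P_k(T_n)$.

By Lemma 2.2, a walk from a proper coloring to $x^*$ uses a circuit $g$ such that $p$ divides a nonzero entry of $Bg$. Some entry of $g$ then has absolute value at least $p/2$. For $k=3$, Lemma 2.5 gives $\kappa(g)\ge\sqrt{p/2}$. ∎

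## 3 Half-Integral Polytopes and 0/1 Circuit Reachability

We now turn to Question 1.2. It does not matter whether a polytope is given by extreme-points or by inequalities, since each representation is computable from the other.

**Theorem 3.1.** *The following statements hold regardless of which description is used to define the circuits.*

1. *It is undecidable whether a given half-integral polytope of combinatorial diameter at most $2$ satisfies 0/1 circuit reachability. The dimension is part of the input.*
2. *For every computable function $f$, there are an $n$ and a half-integral polytope in $\mathbb R^n$, of combinatorial diameter at most $2$, that satisfies 0/1 circuit reachability and has 0/1 circuit diameter greater than $f(n)$.*

A *counter machine* $\mathcal M$ has two nonnegative integer counters and finitely many states. These include an initial state $p_0$ and a different halting state $p_1$. Every state other than $p_1$ has one instruction, of one of two forms:

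- increment a specified counter and go to a specified state; or
- if a specified counter is zero, go to one specified state, and otherwise decrement it and go to another.

It is undecidable whether a given machine halts when started with both counters zero [12]. We may assume that it clears both counters before halting.

### 3.1 Simulating a Machine by Coordinate Walks

**Proposition 3.2.** *From $\mathcal M$ one can compute a rational polytope $Q$, a face $Q^-$ of $Q$, and extreme-points $v_0\in Q^-$ and $v_1\notin Q^-$ with the following properties.*

1. *If a coordinate walk leads from $v_0$ to $y\ne v_0$, then $v_0\notin F_Q(y)$.*
2. *If $\mathcal M$ halts, there are coordinate walks from $v_0$ to $v_1$ and from $v_1$ to $v_0$.*
3. *If a coordinate walk of length $\ell$ from $v_0$ leaves $Q^-$, then $\mathcal M$ halts within $\ell$ moves.*

We assemble $Q$ from small polytopes. Consider finitely many polytopes $K_a\subseteq\mathbb R^8$, called *rooms*. Each has a designated family of pairwise disjoint faces, called *walls*, and no coordinate direction is parallel to a wall. Some pairs of rooms $a\ne b$ are joined by one *door* $D_{ab}$, which is a wall of both. Introduce one new coordinate per room, and set

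$$
Q=\operatorname{conv}\Big(\bigcup_a\{e_a\}\times K_a\ \cup\ \bigcup_{\text{doors }ab}\{e_a+e_b\}\times D_{ab}\Big).
$$

**Lemma 3.3.** *Each set in this union is a face of $Q$. If $z$ lies on a wall of $K_a$, the coordinate steps from $(e_a,z)$ are exactly those inside $K_a$ and those to $(e_a+e_b,z)$ for the doors $D_{ab}$ containing $z$. The coordinate steps from $(e_a+e_b,z)$ are exactly those to $(e_a,z)$ and $(e_b,z)$.*

*Proof.* The new coordinates lie in a unit cube. The part of $Q$ over a face of this cube is a face of $Q$, and it is the convex hull of the listed sets over that face. This proves the first statement and describes the steps in the eight old coordinates. No such step is feasible in a door.

A step in a new coordinate follows an edge of the cube. It can be feasible only if this edge joins $e_a$ and $e_a+e_b$ for a door $ab$. The fiber of $Q$ over $e_a+\tau e_b$ is
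$$(1-\tau)K_a+\tau D_{ab}.$$
Suppose this contains $z$ for some $\tau>0$. The wall containing $z$ is a face of $K_a$, so it meets $D_{ab}$ and hence equals $D_{ab}$. Conversely, a point of $D_{ab}$ lies in the fiber for every $\tau\in[0,1]$. ∎

*Proof of Proposition 3.2.* Consider the pentagon

$$
C=\{(z,z,z,h):0\le z\le1,\ 0\le h\le\min\{2,3-2z\}\}\subseteq\mathbb R^4.
$$

The only coordinate directions parallel to it are $\pm e_4$. Its bottom edge $C_{\mathrm{bot}}$, where $h=0$, its top edge, where $h=2$, and its corner $(1,1,1,1)$ are pairwise disjoint faces.

We represent a counter value $c$ by $z=2^{-c}$. The upward step from the bottom edge then ends at the corner if $c=0$, and on the top edge if $c>0$.

Each state $p$ gets a room $K_p=C\times C$. Its walls are the nine products of the three faces above.

A transition from $p$ to $q$ on the first counter is described by an interval $I$ and two affine maps on $I$:

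| Transition | $I$ | $\alpha_0(z)$ | $\alpha_8(z)$ |
|---|---|---|---|
| increment | $[0,1]$ | $(z,z,z,0)$ | $(z/2,z/2,z/2,2)$ |
| decrement | $[0,\frac12]$ | $(z,z,z,2)$ | $(2z,2z,2z,0)$ |
| counter is zero | $\{1\}$ | $(1,1,1,1)$ | $(1,1,1,1)$ |

Obtain $\alpha_1,\dots,\alpha_7$ by replacing the four entries of $\alpha_0$ one at a time by $z+3$, and then one at a time by those of $\alpha_8$. For $1\le j\le8$, add a room

$$
\operatorname{conv}\big(\alpha_{j-1}(I)\cup\alpha_j(I)\big)\times C_{\mathrm{bot}}
$$

with walls $\alpha_{j-1}(I)\times C_{\mathrm{bot}}$ and $\alpha_j(I)\times C_{\mathrm{bot}}$.

Since $z+3>2$, these walls are disjoint faces. The first factor is a trapezoid, or a segment if $I$ is a point. The only coordinate axis parallel to the room is that of the replaced entry: in a trapezoid, at least two other entries vary with $z$. Steps along this axis exchange $\alpha_{j-1}(z)$ and $\alpha_j(z)$.

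Join $K_p$, these eight rooms, and $K_q$ in sequence, using the doors $\alpha_j(I)\times C_{\mathrm{bot}}$ for $0\le j\le 8$. We call this sequence a *corridor*. For transitions on the second counter, exchange the two factors. Let $Q$ be the resulting polytope.

A configuration $(p,c_1,c_2)$ is represented by the four wall points of room $p$ whose factors have $z=2^{-c_1}$ and $z=2^{-c_2}$. Coordinate steps join them in a four-cycle. A move from this configuration is represented by the corridor points whose active factor is $\alpha_j(2^{-c_i})$ for some $j$, and whose other factor represents the other counter on $C_{\mathrm{bot}}$.

By the table, a point representing a configuration lies on the first door of a corridor only if the transition applies to that configuration. It lies on the last door only if the configuration has a predecessor under that transition. By Lemma 3.3, the set of representing points is therefore closed under coordinate steps, and all these steps are reversible. Their graph is obtained from the undirected configuration graph of $\mathcal M$ by replacing configurations with four-cycles and edges with paths.

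Set $v_0=(e_{p_0},\mathbf 1)$ and $v_1=(e_{p_1},\mathbf 1)$. Let $Q^-$ be the face on which the coordinate of room $p_1$ is zero.

The representing points lie in the pairwise disjoint faces of $Q$ given by walls and doors, and one of these faces is $\{v_0\}$. This proves property 1. A halting computation gives property 2.

For property 3, a walk that leaves $Q^-$ reaches a door of room $p_1$. It gives an undirected path with at most $\ell$ edges from the initial configuration to a halting one. We now use Post's argument [15]. Since $\mathcal M$ is deterministic, two adjacent configurations either both run forever or have running times that differ by one. So $\mathcal M$ halts within $\ell$ moves. ∎

### 3.2 A Half-Integral Lift

Scaling changes neither circuits nor the structure of walks. We may therefore aim for extreme-points with entries in $\{0,1,2\}$. We realize $Q$ inside a section of such a polytope, in a way that controls all 0/1 directions.

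Translate and scale so that $v_0=0$ and $Q\subseteq[-\frac18,\frac18]^r$. Add a coordinate with index $0$, called the *height*, and write points of $\mathbb R^{1+r}$ as $(\eta,y)$.

Let $W$ consist of the *lower* points $(0,v)$ for the extreme-points $v$ of $Q$, and the *upper* points $(\frac18,v)$ for the extreme-points $v$ of $Q^-$. Set

$$
S=\operatorname{conv}(W)+[0,1]e_0.
$$

The heights in $S$ range over $[0,\frac98]$. Its sections at heights $0$, $1$, and $\frac98$ are $Q$, $Q$, and $Q^-$. Over a point of $Q^-$, all heights occur. Over $v_1$, exactly the heights in $[0,1]$ occur.

Let $\xi_0,\dots,\xi_r$ be the coordinate functions. Let $\Lambda$ consist of all forms $\xi_i$ and all forms $\xi_i\pm\xi_j$ with $i<j$. Choose a positive multiple $m$ of $4$ such that $mW$ is integral. Put $\Omega=W\times\{1,\dots,m\}$, and call $\{w\}\times\{1,\dots,m\}$ the *block* of $w$.

**Definition 4.** A **label** is a tuple $(\phi,\beta,\lambda,\sigma)$, where $\sigma\in\{\pm1\}$ and $\phi$ is a function on $\Omega$ whose average on the block of each $w$ is $\beta+\lambda(w)$. We allow two types:

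- **position labels**, where $\lambda\in\Lambda$, $\beta=\frac12$, and $\phi$ takes values in $\{0,1\}$;
- **lock labels**, where $\lambda=0$, $\beta\in\{\frac12,1\}$, and $\phi$ takes values in $\{0,1,2\}$.

The numbers $m(\frac12+\lambda(w))$ are integers strictly between $0$ and $m$. Thus position labels exist for every $\lambda\in\Lambda$, and one value $\phi(\omega)$ may be prescribed freely.

Let $N$ be the number of labels. For $\omega\in\Omega$ and $0\le j\le r$, define vectors in $\mathbb R^N$ as follows:

| Vector | Entry at $(\phi,\beta,\lambda,\sigma)$ |
|---|---|
| $a_\omega$ | $\phi(\omega)$ |
| $\iota(\eta,y)$ | $\beta+\lambda(\eta,y)$ |
| $g_j$ | $\lambda(e_j)$ |
| $g_*$ | $\sigma$ if $\beta=\frac12$, and $0$ otherwise |

The set $\mathcal G=\{g_0,\dots,g_r,g_*\}$ consists of linearly independent 0/1 vectors. The affine map $\iota$ is injective, and its linear part sends $e_j$ to $g_j$. The average of the $a_\omega$ over the block of $w$ is $\iota(w)$.

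Finally, let $x_0=\iota(0,v_0)$ and $x_1=\iota(1,v_0)$, and set

$$
\begin{gathered}
R=\operatorname{conv}\{a_\omega:\omega\in\Omega\}+[0,1]g_0,\\
s=x_0+\tfrac12g_*,\qquad t=x_1-\tfrac12g_*,\qquad R'=\operatorname{conv}(R\cup\{s,t\}).
\end{gathered}
$$

Fix two position labels that differ only in $\sigma$. Define the *level* of a vector as half the difference of its entries at these labels, signed so that $g_*$ has level $1$. Then $R$ and the image of $\iota$ have level $0$, while $s$ and $t$ have levels $\frac12$ and $-\frac12$.

**Lemma 3.4.**

1. *We have $R'=\operatorname{conv}(R\cup\{s\})\cup\operatorname{conv}(R\cup\{t\})$ and $\iota^{-1}(R')=\iota^{-1}(R)=S$.*
2. *The extreme-points of $R'$ are $s$, $t$, and all points $a_\omega$ and $a_\omega+g_0$. They lie in $\{0,1,2\}^N$.*
3. *Every nonzero 0/1 vector parallel to $R'$ lies in $\pm\mathcal G$.*

*Proof.* Call $\phi:\Omega\to\{0,1\}$ a *halving* if it has average $\frac12$ on every block. Both $\phi$ and $2\phi$ then occur in lock labels. Given two elements of a block, there are two halvings that differ only by exchanging the values $0$ and $1$ at these elements. Consequently, for any real weights $\mu_\omega$,

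$$
\text{if }\sum_\omega\mu_\omega\phi(\omega)\text{ is the same for all halvings }\phi,\text{ then }\mu\text{ is constant on each block.}\tag{2}
$$

**Part 1.** Averaging over blocks shows that $\iota(S)\subseteq R$. Conversely, suppose that
$$\iota(\eta,y)=\sum_\omega\mu_\omega a_\omega+\nu g_0,$$
with convex weights $\mu_\omega$ and $\nu\in[0,1]$. The entries at the lock labels of halvings all equal $\frac12$. By (2) and the injectivity of $\iota$,

$$
(\eta,y)=\sum_{(w,i)\in\Omega}\mu_{(w,i)}\,w+\nu e_0\in S.\tag{3}
$$

The midpoint of $s$ and $t$ is $\iota(\frac12,v_0)\in R$. Hence any convex combination using both $s$ and $t$ can be rewritten to use at most one of them. This gives the formula for $R'$ and shows that its part at level $0$ is $R$.

**Part 2.** The vector $g_0$ has entries in $\{0,1\}$ and vanishes at lock labels. The points $x_0$ and $x_1$ have entries $\frac12$ or $\frac32$ where $g_*$ is nonzero, and entry $1$ elsewhere. So all listed points lie in $\{0,1,2\}^N$.

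Project onto the lock labels of halvings. This sends $g_0$ to zero and the $a_\omega$ to distinct vertices of a unit cube. Hence each segment $[a_\omega,a_\omega+g_0]$ is an edge of $R$.

A convex representation in $R'$ of an endpoint of this edge gives equal weights to $s$ and $t$. Their midpoint is a nonintegral point of $R$, so these weights are zero. The endpoint therefore remains extreme in $R'$. The points $s$ and $t$ are the unique maximizer and minimizer of the level.

**Part 3.** A vector parallel to $R'$ has the form $h+cg_*$, where
$$h=\sum_\omega\mu_\omega a_\omega+\nu g_0,\qquad \sum_\omega\mu_\omega=0.$$
Suppose it is a nonzero 0/1 vector. Both signs $\sigma$ occur, so every entry $\rho$ of $h$ at a label with $\beta=\frac12$ satisfies $\rho\pm c\in\{0,\pm1\}$. Thus $|c|\in\{0,\frac12,1\}$.

*Case $|c|=\frac12$.* Every such entry is $\pm\frac12$. Split each block into four equal parts. Let $\phi_i$ indicate the union of the $i$-th parts, and put $\rho_i=\sum_\omega\mu_\omega\phi_i(\omega)$. Each function $\phi_i+\phi_j$, including $2\phi_i$, occurs in a lock label with $\beta=\frac12$. Hence $\rho_i+\rho_j=\pm\frac12$ for all $i,j$. The four numbers $\rho_i$ are then all $\frac14$ or all $-\frac14$. This contradicts $\sum_\omega\mu_\omega=0$.

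*Case $|c|=1$.* The vector $h$ vanishes at all labels with $\beta=\frac12$. By (2), it has the form $\sum_{j=0}^r\nu_jg_j$. The position labels with $\lambda=\xi_j$ give $\nu_j=0$. So our vector is $\pm g_*$.

*Case $c=0$.* For a halving $\phi$, the entry of $h$ at a lock label of $2\phi$ is twice its entry at a lock label of $\phi$. Both must therefore be zero. Again $h=\sum_{j=0}^r\nu_jg_j$ by (2). The position labels show that all $\nu_i$ and $\nu_i\pm\nu_j$, for $i<j$, lie in $\{0,\pm1\}$. So $h=\pm g_j$ for one $j$. ∎

Let $U$ consist of $t$, the points $a_\omega+g_0$ for $\omega$ in lower blocks, and the points $a_\omega$ for $\omega$ in upper blocks. We call these points *exits*. Every extreme-point of $R'$ other than $s$ is an exit or differs from one by $\pm g_0$.

We will connect the exits to each other. The next lemma keeps them away from the simulation.

**Lemma 3.5.** *Let $x=\iota(\eta,y)$, where $\eta\in\{0,\frac98\}$ and $y\in Q^-$ is reachable from $v_0$ by a coordinate walk. Then $F_{R'}(x)$ contains no exit. In $R'$, the vector $-g_*$ is not feasible at $x$, and $g_*$ is feasible only if $x=x_0$.*

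*Proof.* In any representation (3), the height $\eta$ equals $\nu$ plus one eighth of the total weight on upper blocks. Height $0$ therefore allows only the points $a_\omega$ of lower blocks. Height $\frac98$ allows only the points $a_\omega+g_0$ of upper blocks. Thus $F_R(x)$ contains no exit.

Moreover, $F_R(x)$ contains no point $x'\in\iota(S)$ of a different height, since $x+\epsilon(x-x')$ would have height outside $[0,\frac98]$. In particular, it contains neither $x_1$ nor the midpoint of $s$ and $t$.

A representation of $x$ in $R'$ gives equal weights to $s$ and $t$, so these weights must be zero. Hence $F_{R'}(x)=F_R(x)$.

If $g_*$ is feasible at $x$, Lemma 3.4(1) gives
$$x+\epsilon g_*=(1-2\epsilon)x'+2\epsilon s$$
for some $\epsilon>0$ and $x'\in R$. Then $x=(1-2\epsilon)x'+2\epsilon x_0$, so $x_0\in F_R(x)$. This forces $\eta=0$ and $v_0\in F_Q(y)$. By Proposition 3.2(1), $x=x_0$.

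In the same way, feasibility of $-g_*$ would give $x_1\in F_R(x)$, which we have excluded. ∎

### 3.3 Uncomputable 0/1 Circuit Diameters

For $u\in U$, let $u^-=\max\{u-\mathbf 1,0\}$ and $u^+=\min\{u+\mathbf 1,2\}$, taken entrywise. Define
$$P\subseteq\mathbb R^N\times\mathbb R^N\times\mathbb R^U\times\mathbb R\times\mathbb R$$
as the convex hull of

$$
\begin{array}{ll}
(x,x,0,0,0)&\text{for }x\in R',\\
b_u=(u^-,u^+,e_u,1,0)&\text{for }u\in U,\\
o=(\mathbf 1,\mathbf 1,0,2,1),&\\
o+(g,g,0,0,0)&\text{for }g\in\mathcal G.
\end{array}
$$

All extreme-points of $P$ have entries in $\{0,1,2\}$. We identify a vector $x\in\mathbb R^N$ with $(x,x,0,0,0)$, so that $R'$ is a face of $P$.

The face on which the last coordinate is $1$ is a simplex with an edge in each direction of $\mathcal G$. Hence the vectors in $\pm\mathcal G$ are circuits for every description of $P$.

For each $u$, the polytope $P$ is a pyramid with apex $b_u$. So $b_u$ is adjacent to all other extreme-points, and $P$ has combinatorial diameter at most $2$.

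**Lemma 3.6.** *Let $x\in R'$, and suppose that $F_{R'}(x)$ contains no exit. Then every 0/1 vector feasible at $x$ in $P$ lies in $\pm\mathcal G$.*

*Proof.* Write the vector as $h=\sum_z\mu_z(z-x)$, where $z$ ranges over the extreme-points of $P$ and $\mu_z\ge0$.

The coordinates in $\mathbb R^U$ show that each $b_u$ has weight $0$ or $1$. The last coordinate shows the same for the total weight of the simplex containing $o$. The second-to-last coordinate now forces this simplex to have weight $0$, and at most one $b_u$ to have weight $1$. If none does, Lemma 3.4(3) applies.

Suppose that $b_u$ has weight $1$. Then $h=b_u-y$, where

$$
y=x-\sum_{z\in R'}\mu_z(z-x)\in\operatorname{aff}(R').
$$

Each entry of $y$ is an integer within distance $1$ of the corresponding entries of both $u^-$ and $u^+$. Checking the three possible entries of $u$ shows that $y-u$ is a 0/1 vector that vanishes wherever $u$ has entry $1$. By Lemma 3.4(3), either $y=u$ or $y-u\in\pm\mathcal G$.

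For every $j$, there is a position label with $\lambda=\xi_j$ at which $u$ has entry $1$. For $u=t$, we choose the sign $\sigma$ accordingly. For $u=a_\omega$ or $u=a_\omega+g_0$, we prescribe $\phi(\omega)$ accordingly. Both $g_j$ and $g_*$ are nonzero at this label. Hence $y=u$.

The formula for $y$ now gives $x+\epsilon(x-u)\in R'$ for small $\epsilon>0$. So $u\in F_{R'}(x)$, a contradiction. ∎

*Proof of Theorem 3.1.* The polytope $P$ is computable from $\mathcal M$. We establish four facts about its 0/1 circuit walks.

**All extreme-points other than $s$ reach each other.** The segments $[a_\omega,a_\omega+g_0]$, $[u,b_u]$, $[b_u,o]$, and $[o,o+g]$ for $g\in\mathcal G$ are edges with 0/1 directions. They connect every extreme-point other than $s$ to $o$.

**The point $t$ reaches $s$.** Give the point $x_0+\eta g_0+\zeta g_*$ the coordinates $(\eta,\zeta)$. By Lemma 3.4(1), this plane meets $P$ in the quadrilateral with vertices
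$$(0,0),\qquad s=(0,\tfrac12),\qquad(\tfrac98,0),\qquad t=(1,-\tfrac12).$$
The steps along $g_*$, $-g_0$, and $g_*$ lead from $t$ through $(1,\frac1{18})$ and $(0,\frac1{18})$ to $s$.

**If $\mathcal M$ halts, then $s$ reaches $t$.** By Lemma 3.5, the step from $s$ along $-g_*$ ends at $x_0$. By Lemma 3.4(1), steps along $\pm g_j$ from points of $\iota(S)$ are exactly the images of coordinate steps in $S$.

Use Proposition 3.2(2) to walk at height $0$ to $\iota(0,v_1)$. The step along $g_0$ ends at $\iota(1,v_1)$. Walk back at height $1$ to $x_1$, and step along $-g_*$ to $t$.

**If $s$ reaches another extreme-point in $\ell$ steps, then $\mathcal M$ halts within $\ell$ moves.** Let $\mathcal T$ consist of $s$ and all points described in Lemma 3.5. Its only integral point is $s$, so the walk must leave $\mathcal T$. By Lemmas 3.5 and 3.6, only directions in $\pm\mathcal G$ are available on $\mathcal T$. They act as follows.

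- At $s$, only $-g_*$ is feasible, because $s$ uniquely maximizes the level in $R'$. The step ends at $x_0$.
- The only other step along $\pm g_*$ leads from $x_0$ to $s$.
- A step along $\pm g_0$ exchanges the heights $0$ and $\frac98$ and keeps $y$.
- A step along $\pm g_j$ with $j\ge1$ keeps the height and changes $y$ by a coordinate step of $Q$. At height $\frac98$, this uses that $Q^-$ is a face of $Q$.

Thus the walk can leave $\mathcal T$ only after following a coordinate walk from $v_0$ that leaves $Q^-$. The claim follows from Proposition 3.2(3).

Together, these facts show that the half-integral polytope $\frac12P$ satisfies 0/1 circuit reachability if and only if $\mathcal M$ halts. This proves part 1.

When $\mathcal M$ halts, its running time is at most the 0/1 circuit diameter of $\frac12P$. If part 2 failed for a computable $f$, we could decide halting by computing the number $n$ of variables of $P$ and running $\mathcal M$ for $f(n)$ moves. ∎

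## 4 Conclusion and Final Remarks

The short 0/1 circuit walks of [2] depend on their endpoints being integral. For fractional 3-coloring, take an objective that is uniquely maximized at the point of Theorem 2.1. No circuit augmentation scheme with maximal steps can reach this optimum from a proper coloring without a circuit of exponential imbalance. For general half-integral polytopes, Theorem 3.1 rules out any algorithmically checkable characterization of 0/1 circuit reachability.

Three questions remain open.

1. Lemma 2.5 uses three colors. For $k\ge4$, we have shown only that large circuit entries are unavoidable. Is large imbalance unavoidable as well?
2. By Lemma 2.2, every point reached from a proper coloring along 0/1 circuits has denominators that are powers of two. Is every extreme-point of $P_k(G)$ with this property reachable when $G$ is $k$-colorable?
3. The polytopes of Section 3 are built for the reduction, and we do not control their numbers of facets. Is 0/1 circuit reachability undecidable for a standard compact relaxation from combinatorial optimization?
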